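# A Potential Function Proof of the Market Share Equilibrium Theorem for an Integrated Spectrum and Information Market

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a TV white space network, a geo-location database can sell channel information while hosting a licensee that leases channels to the same users. Luo, Gao, and Huang analyzed the resulting competition in market shares through supermodular game theory. In this paper, we give a short, self-contained proof of their equilibrium theorem, for revenue sharing and wholesale pricing at once. The proof rests on one identity, which shows that the two sellers optimize a common function. Under the original model assumptions, a maximizer of this function is an equilibrium. Unless the database takes the entire leasing profit, every equilibrium gives the licensee at most half of the market. With the same exception, and for twice differentiable payoffs, the equilibrium is unique under just one of the two original curvature conditions. Examples show that the exception is necessary, and that the bound of one half does not carry over to competition in prices.

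## I. Introduction

### A. Background

An unlicensed user in a database-assisted TV white space network has three options. It can share the unlicensed channels for free, pay the database for information about their quality, or lease a channel from a spectrum licensee. The two paid services compete, but the database also earns a commission on every lease.

Luo, Gao, and Huang [1] described this market in three stages: commission bargaining, competition between the sellers, and user subscription. Their central analytical result concerns the *market share competition game* (MSCG) of the second stage. It states that the game has an equilibrium, which is unique under two curvature conditions [1, Theorems 2 and 3], and that the licensee cannot serve more than half of the users [1, Proposition 3].

The proof in [1] reverses one strategy variable to make the game supermodular. It then invokes the existence theorem for such games, which rests on a lattice fixed point theorem, and a dominant diagonal criterion for uniqueness. The argument is carried out once for each commission scheme.

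### B. Contributions

We observe that the two market shares interact through a single term, which occurs in both payoffs up to a constant factor. The game therefore has a *weighted potential*,

$$
\Phi=(1+\delta)\cdot(\text{leasing profit})+(\text{database profit if nobody leases}),
$$

where $\delta$ is the database's fraction of the leasing profit. This has the following consequences.

- *Elementary Proof:* An equilibrium exists because $\Phi$ attains its maximum. Under the uniqueness hypotheses, $\Phi$ would be strictly concave between two distinct equilibria, which is impossible. We use only calculus, and no fixed point theorem, cited uniqueness criterion, or result of [1].
- *One Argument for Both Schemes:* Revenue sharing and wholesale pricing are two parameter choices in the same formula.
- *Weaker Hypothesis:* For $\delta<1$ and twice differentiable payoffs, uniqueness needs only the database's curvature condition.
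- *Necessary Exceptions:* As printed, the statements in [1] also include uniqueness and the share bounds at $\delta=1$, strict bounds on the licensee's share for all costs, and a transfer to the price game. We do not prove these claims, because they are false. We give a counterexample to each.

Section II discusses earlier work, and Section III sets up the model. Section IV states the results, Section V gives the examples, and Section VI concludes. The Appendix contains the complete proofs.

## II. Related Work

The MSCG under revenue sharing first appeared in the conference paper [2]. The only earlier proofs of the equilibrium theorem that we know of are those of [1], [2], and both rely on supermodular game theory [3]. Our boundary estimate adapts the first-order sign argument of [1, Proposition 3].

The potential method is classical. Slade in [4] studied when an oligopoly behaves as if it maximized one function, and Monderer and Shapley in [5] developed the theory of weighted potential games. Neyman in [6] showed that a smooth, strictly concave potential on compact convex strategy sets yields a unique equilibrium. The last step of our proof is this argument. Closest to our setting, Cai *et al.* in [7] used a weighted potential for Cournot competition with a market maker, and Berry *et al.* in [8] used a concave potential for shared spectrum. Both potentials assume linear inverse demand. What we add is the potential for the nonlinear game of [1], together with the estimate that makes one curvature condition unnecessary.

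Price and quantity competition are known to have different equilibria. See Singh and Vives [9], and Motta [10] for products of different quality. Our Example 3 is an instance of this standard comparison.

## III. System Model

### A. Users and Network Externalities

We use the model of [1]. Let $x$ and $y$ be the market shares of the leasing and information services ($\eta_L$ and $\eta_A$ in [1]), and let

$$
\Omega=\{(x,y): x\ge 0,\ y\ge 0,\ x+y\le 1\}.
$$

The free service has utility $f(1-x)$, the information service has utility $f(1-x)+g(y)$, and leasing has constant utility $L$. Here $f$ models congestion and $g$ models the value of information. The three assumptions of [1] hold throughout.

**Assumption 1.** On $\Omega$, we have $L>f(1-x)+g(y)>f(1-x)$.

**Assumption 2.** $f:[0,1]\to[0,\infty)$ is a convex $C^1$ function with $f'\le0$.

**Assumption 3.** $g:[0,1]\to[0,\infty)$ is a concave $C^1$ function with $g'\ge0$.

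Define

$$
D(x)=L-f(1-x),\qquad h(y)=y\,g(y).
$$

On $[0,1]$, the function $D$ is positive, non-increasing, and concave, and $h'=g+yg'>0$. Concavity of $g$ gives $yg'(y)\le g(y)-g(0)\le g(y)$. Hence

$$
0<h'(y)\le 2g(y)<2D(x)\qquad\text{on }\Omega. \tag{1}
$$

A user of type $\theta$, uniformly distributed on $[0,1]$, receives $\theta$ times the utility, minus the price. Indifference of the marginal types $1-x-y$ and $1-x$ gives the prices that define the game in [1]:

$$
\pi_A=(1-x-y)\,g(y),\qquad \pi_L=(1-x)D(x)-h(y).
$$

### B. Commission Schemes and Payoffs

Let $c_L,c_A\ge0$ be the unit costs of the two paid services. Under the *revenue sharing scheme* (RSS), the database takes a fraction $\delta\in[0,1]$ of the leasing profit, and we set $w=0$. Under the *wholesale pricing scheme* (WPS), it charges $w\ge0$ per lease, and we set $\delta=0$.

Write $c=c_L+w$ and $V(x,y)=x(\pi_L-c)$. Under either scheme, the payoffs of the licensee and the database are

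$$
\Pi^{SL}=(1-\delta)V,\qquad \Pi^{DB}=y(\pi_A-c_A)+\delta V+wx. \tag{2}
$$

## IV. Market Share Competition Game Equilibrium

Strategies range over $\Omega$ in the main text of [1], and over $[0,1]^2$ in its appendix. We cover both readings by letting $S$ be either set. Subscripts $x$ and $y$ denote partial derivatives.

**Definition 1 (Market Share Equilibrium).** A point of $S$ is an *equilibrium* if, within $S$, no change of $x$ alone increases $\Pi^{SL}$ and no change of $y$ alone increases $\Pi^{DB}$.

### A. The Potential

Let $M(y)=(1-y)h(y)-c_Ay$ be the database's profit when $x=0$, and define

$$
\Phi(x,y)=(1+\delta)V(x,y)+M(y).
$$

We call a point of $S$ a *coordinatewise maximum* if no change of a single coordinate within $S$ increases $\Phi$.

**Proposition 1 (Weighted Potential).** *Every coordinatewise maximum is an equilibrium. If $\delta<1$, the converse also holds.*

Intuitively, the two services reduce each other's revenue by the same amount $xh(y)$. The database bears its own loss in full and a fraction $\delta$ of the leasing loss, which explains the weight $1+\delta$. The proof is in Appendix A.

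**Proposition 2 (Bounds on the Market Shares).** *Let $(x,y)$ be a coordinatewise maximum, for example any equilibrium when $\delta<1$. Then*

$$
x\le 1/2\qquad\text{and}\qquad x+y<1.
$$

*Moreover, $x<1/2$ unless $c=y=f'(1/2)=0$, and $x>0$ if and only if $c<D(0)-h(y)$.*

The proof is in Appendix B. Since $h(y)<g(1)$ for $y<1$, we obtain $0<x<1/2$ whenever $0<c\le L-f(1)-g(1)$.

### B. Existence and Uniqueness

The uniqueness hypothesis of [1] is that the payoffs have second partial derivatives satisfying, throughout $\Omega$,

$$
\Pi^{SL}_{xx}\le \Pi^{SL}_{xy}, \tag{3a}
$$

$$
\Pi^{DB}_{yy}\le \Pi^{DB}_{xy}. \tag{3b}
$$

**Theorem 1 (Existence and Uniqueness).** *Under Assumptions 1–3, the following hold for both RSS and WPS.*

*(a) There is an equilibrium in $\Omega$.*

*(b) If $\delta<1$, the payoffs have second partial derivatives on $\Omega$, and (3b) holds on $\Omega$, then the equilibrium is unique.*

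*Proof Sketch.* A maximizer of $\Phi$ proves (a). For (b), inequality (1) makes (3a) hold automatically and strictly for $x\le1/2$, where all equilibria lie. Together with (3b), this makes $\Phi$ strictly concave between any two equilibria, so each would have a larger potential than the other. Appendix C gives the full proof. ∎

The restriction $\delta<1$ is automatic under WPS. Written out, (3b) is

$$
\bigl(1-(1+\delta)x-y\bigr)h''(y)\le(1-\delta)h'(y),
$$

which involves only $g$ and $\delta$. For $g(y)=a+by$, it reduces to $2b\le(1-\delta)a$.

The strictness supplied by (1) matters. The usual dominant diagonal criterion has strict inequalities [11], and the weak ones in (3) do not suffice for general games. For example, two players with the common payoff $-(x+y-1/2)^2$ satisfy (3) and have a segment of equilibria.

## V. Examples

We now show why the exceptions listed in Section I are needed. Take $f\equiv0$, $g\equiv1$, and $L=2$, so that $\pi_L=2-2x-y$ and $\pi_A=1-x-y$. Assumptions 1–3 hold. Conditions (3a) and (3b) also hold, since they read $-4(1-\delta)\le-(1-\delta)$ and $-2\le-(1+\delta)$.

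**Example 1 (Full Revenue Sharing).** Let $\delta=1$ and $c_L=c_A=0$. The licensee's payoff vanishes identically, and the database's best response is $y=\max\{1/2-x,0\}$. Every $x\in[0,1]$ therefore occurs in an equilibrium. Both uniqueness and the bound of one half fail.

**Example 2 (Attained Bounds).** Let $\delta=w=0$ and $c_A=1$. The database's payoff is $-y(x+y)$, so it chooses $y=0$. The licensee then maximizes $x(2-2x-c_L)$. It chooses $x=1/2$ if $c_L=0$, and $x=0$ if $c_L=2$.

**Example 3 (Price Competition).** Let $\delta=w=c_L=c_A=0$. If the sellers set prices, a user chooses the largest of $0$, $\theta-\pi_A$, and $2\theta-\pi_L$. With $[t]_+=\max\{t,0\}$, the demands are

$$
x=\bigl[1-\max\{\pi_L-\pi_A,\ \pi_L/2\}\bigr]_+,\qquad
y=\bigl[\min\{\pi_L-\pi_A,\ 1\}-\pi_A\bigr]_+.
$$

The MSCG equilibrium solves $4x+y=2$ and $x+2y=1$. It is $(3/7,2/7)$, with prices $(\pi_L,\pi_A)=(6/7,2/7)$. By lowering its price to $5/7$, the licensee raises its profit from $18/49$ to $20/49$. Hence these prices are not a price equilibrium, contrary to [1, Proposition 2].

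The pair $(\pi_L,\pi_A)=(4/7,1/7)$ is a price equilibrium. Against $\pi_A=1/7$, the licensee earns at most $\pi_L[8/7-\pi_L]_+\le16/49$, and it earns $16/49$ at $\pi_L=4/7$. Against $\pi_L=4/7$, the database earns $\pi_A[4/7-2\pi_A]_+$, which is largest at $1/7$. The licensee's share is then $4/7>1/2$.

Finally, if $c_L=2$ and $c_A=1$, no price above cost attracts any demand. Every pair with $\pi_L\ge2$ and $\pi_A\ge1$ is then a price equilibrium. So the clause of [1, Theorem 3] that asserts a unique price equilibrium also fails.

## VI. Conclusion

A single function accounts for the existence, location, and uniqueness of the market share equilibrium under both commission schemes. Under the hypotheses of Theorem 1(b), the equilibrium is the unique maximizer of $\Phi$. The price competition game is a different game and requires its own analysis.

## Appendix

### A. Proof for Proposition 1

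We have $y(\pi_A-c_A)=M(y)-xh(y)$ and $V(x,y)-V(x,0)=-xh(y)$. Substituting into (2) gives

$$
\Pi^{SL}=\frac{1-\delta}{1+\delta}\bigl(\Phi-M(y)\bigr),\qquad
\Pi^{DB}=\Phi-V(x,0)+wx. \tag{4}
$$

Each payoff is thus a non-negative multiple of $\Phi$ plus a function of the opponent's share alone. Both multiples are positive if $\delta<1$. ∎

### B. Proof for Proposition 2

Differentiation gives

$$
\begin{aligned}
\Phi_x&=(1+\delta)\bigl[(1-2x)D(x)+x(1-x)D'(x)-h(y)-c\bigr],\\
\Phi_y&=\bigl(1-(1+\delta)x-y\bigr)h'(y)-h(y)-c_A.
\end{aligned} \tag{5}
$$

A positive coordinate can always be lowered within $S$, so at a coordinatewise maximum its partial derivative is non-negative. Since $\Phi_x<0$ for $x>1/2$, we get $x\le1/2$. If $x+y\ge1$, then $y>0$ and $\Phi_y\le-h(y)<0$, which is impossible. Hence $x+y<1$.

Each coordinate can therefore also be raised, and so

$$
\Phi_x\le0,\qquad \Phi_y\le0,\qquad x\Phi_x=y\Phi_y=0. \tag{6}
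$$

The remaining assertions follow from (5) and (6).

- If $x=1/2$, then $-f'(1/2)/4+h(y)+c=0$. All three terms are non-negative, so all vanish.
- If $x>0$, then $c+h(y)\le(1-2x)D(x)<D(0)$.
- If $x=0$, then $c+h(y)\ge D(0)$. ∎

### C. Proof for Theorem 1

*(a)* The continuous function $\Phi$ attains its maximum on the compact set $S$. A maximizer is an equilibrium by Proposition 1, and it lies in $\Omega$ by Proposition 2.

*(b)* Let $K=\{(x,y)\in\Omega: x\le1/2,\ x+y<1\}$. This set is convex and contains every equilibrium. By hypothesis, $V(x,0)=\Pi^{SL}(x,0)/(1-\delta)$ and $M(y)=\Pi^{DB}(0,y)$ are twice differentiable. Hence so are $h$ on $[0,1)$ and $\Phi$ on $K$.

Consider the first two terms in the bracket of (5) for $x\le1/2$. The term $(1-2x)D(x)$ has derivative at most $-2D(x)$. The term $x(1-x)D'(x)$ is non-increasing, because $x(1-x)$ and $-D'(x)$ are both non-negative and non-decreasing. By (1), on $K$ we therefore have

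$$
\Phi_{xx}\le-2(1+\delta)D(x)<-(1+\delta)h'(y)=\Phi_{xy}<0. \tag{7}
$$

By (4), condition (3b) says that $\Phi_{yy}\le\Phi_{xy}$.

Suppose that $z$ and $z'$ are distinct equilibria. Put $(u,v)=z'-z$ and $\varphi(t)=\Phi\bigl(z+t(z'-z)\bigr)$ for $t\in[0,1]$. Then

$$
\varphi''=\Phi_{xy}\,(u+v)^2+(\Phi_{xx}-\Phi_{xy})\,u^2+(\Phi_{yy}-\Phi_{xy})\,v^2<0,
$$

since every term is non-positive and, by (7), the first two vanish together only if $u=v=0$. By (6), $\varphi'(0)=\nabla\Phi(z)\cdot z'\le0$. Hence $\Phi(z')<\Phi(z)$. Exchanging $z$ and $z'$ gives the opposite inequality, a contradiction. ∎
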